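# ONE SAMPLE AT A TIME: SHORT PROOFS OF COLLAPSE AND RECOVERY IN DUAL MEMORY RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dual memory retrieval describes contrastive learning through two reads of one memory. Its theorem on learned memory says that the optimal prototypes of the one-sided loss coincide whenever the representations have a non-zero mean or a non-singular covariance. Its central result on batch memory says which pairs of exponents make an empty direction grow. We give short, self-contained proofs of both at full strength. For the theorem, we apply $e^u\ge 1+u$ to each softmax weight and use that the weights sum to one. This yields the bound and its equality case together, without any convexity property of log-sum-exp. For the stability result, we read the sign of the growth from the motion of a single sample. This replaces a chain of five propositions, removes the hypothesis of equal occupancy and gives an explicit threshold for the positivization.

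## 1 INTRODUCTION

A contrastive method compares each representation with a summary of the others, such as a set of prototypes or a second-moment matrix. Anonymous (2027), hereafter DMR, calls this summary a memory and studies two families. The softmax family stores vectors and reads them at a temperature. The spectral family stores a matrix and reads it at an exponent.

Each family has one principal result on collapse. Theorem 1 of DMR, the only statement there labeled a theorem, finds all global optima of the one-sided softmax loss. Corollary 1, which the main text of DMR presents and tests, decides the stability of empty directions on the spectral family. Either may be regarded as the main result, so we prove both.

The original proofs work with averages. The first applies Jensen's inequality to a function of several variables that is not strictly convex, and must then identify its flat directions. The second derives the evolution of every variance, and must then control weights built from fourth moments. Both tasks disappear when the comparison is made for each sample before the average is taken.

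**Contributions.**

- We prove all of Theorem 1 of DMR. The bound and its equality case come from one scalar inequality.
- We prove Corollary 1 of DMR from one coordinate of the flow. The same argument covers unequal variances and quantifies "once $\epsilon$ is small".

No result of DMR is used in either proof.

## 2 RELATED WORK

**Log-sum-exp and geometric means.** The only earlier proofs of the two complete statements that we know are those of DMR. Its proof of Theorem 1 takes the convexity of log-sum-exp as known, a fact commonly proved through the Hessian (Boyd & Vandenberghe, 2004). We instead borrow a classical device. To show that the geometric mean is superadditive, one divides each term by the total and compares the geometric and arithmetic means of each quotient (Hardy et al., 1952; Scholes, 2003). Here the quotients are the softmax weights. Comparing the two means through $e^u\ge1+u$ is Pólya's idea (see Steele, 2004). Neither device is ours, and our contribution is their use for this theorem.

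**Dynamics in an eigenbasis.** Tian et al. (2021) and Wang et al. (2021) study predictors equal to a power of the second moment, one eigenvalue at a time. Halvagal et al. (2023) write the motion of the representations in the eigenbasis of such a predictor and read growth from the sign of a scalar multiplier. Our second proof follows that reading. For a fixed matrix, the flow below is that of Oja (1982), and Li (2026) studies interacting versions on the sphere. The thrust $h$, the limiting growth rate and the comparison of empty with occupied thrusts are due to DMR.

## 3 COLLAPSE AND RECOVERY

### 3.1 The softmax family

Let $z$ be a random unit vector in $\mathbb R^d$ with a fixed law, mean $\bar z$ and covariance $C$. Fix a temperature $T>0$, written $\tau+\Delta\tau$ in DMR. Prototypes $K=(k_1,\dots,k_N)$ define a potential and addressing weights,

$$\Phi_K(z):=T\log\sum_l e^{k_l^\top z/T},\qquad p_l(z):=e^{(k_l^\top z-\Phi_K(z))/T},\qquad \sum_l p_l(z)=1. \tag{1}$$

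The one-sided loss is $-\langle z,z^+\rangle+\Phi_K(z)$, where $z^+$ is the positive view. Its first term does not involve $K$. A *global optimum* is therefore a minimizer of $\mathbb E\Phi_K(z)$ over unit prototypes.

**Theorem 1** (Theorem 1 of DMR)**.** ***(i)*** *Every $K$ satisfies*

$$\mathbb E\Phi_K(z)\ \ge\ \Phi_K(\bar z). \tag{2}$$

*Equality holds if and only if $k_l-k_{l'}\in\ker C$ for all $l,l'$. For $C\succ0$ this says $k_1=\dots=k_N$.*

***(ii)*** *If $\bar z\ne0$, each side of (2) has exactly one minimizer over unit prototypes, namely $k_l\equiv-\bar z/\|\bar z\|$. Both minima equal $T\log N-\|\bar z\|$.*

***(iii)*** *If $\bar z=0$, the right side of (2) is always $T\log N$, and the global optima are exactly the unit configurations with equality in (2).*

*In particular, if $\bar z\neq0$ or $C\succ0$, all prototypes coincide at every global optimum.*

The idea is that the geometric means $\exp\mathbb E\log p_l$ sum to $\exp\big((\Phi_K(\bar z)-\mathbb E\Phi_K(z))/T\big)$, while the arithmetic means $\mathbb Ep_l$ sum to one. Appendix B gives the proof.

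### 3.2 The spectral family

A *configuration* is a random unit vector $z$ on a fixed sample space, for example a finite batch with uniform weights. Its second moment and memory state are

$$\Sigma:=\mathbb E[zz^\top],\qquad F:=\frac{\Sigma+\epsilon I}{1+d\epsilon},\qquad \epsilon>0.$$

Let $e_1,\dots,e_d$ be any orthonormal eigenbasis of $\Sigma$, with eigenvalues $\nu_1\ge\dots\ge\nu_d$. These sum to one. The eigenvalue of $F$ on $e_j$ is $\lambda_j=(\nu_j+\epsilon)/(1+d\epsilon)$, which equals $\lambda_\varnothing:=\epsilon/(1+d\epsilon)$ when $\nu_j=0$.

The gradient of DMR is $g=F^{\tau+\Delta\tau}z-F^\tau z^+$. Each sample moves along $-(I-zz^\top)g$, and $F$ is recomputed as the samples move. For coinciding views this flow is

$$\dot z=Hz-(z^\top Hz)\,z,\qquad H:=h(F),\qquad h(\lambda):=\lambda^\tau-\lambda^{\tau+\Delta\tau}. \tag{3}$$

Fix a configuration $z^\circ$ whose second moment has rank $n<d$, and mark its quantities with $\circ$. An *$\eta$-perturbation* is a configuration with $\|z-z^\circ\|\le\eta$ on every sample. As in Appendix D.9 and Proposition 28(ii) of DMR, rates are measured in the eigenbasis of the perturbed configuration, so that $\dot\nu_j:=e_j^\top\dot\Sigma e_j$.

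**Definition 1** (Stability of empty directions)**.** *The empty directions of $z^\circ$ are* unstable *if there are $c,\eta>0$ such that every $\eta$-perturbation has $\dot\nu_j\ge c\nu_j$ for all $j>n$. They are* stable *if the same holds with $\dot\nu_j\le-c\nu_j$.*

For $n\ge2$ and two distinct positive exponents $\tau$ and $\tau+\Delta\tau$, put

$$\epsilon_0:=\nu_n^\circ\,\big(1-(\nu_1^\circ)^{|\Delta\tau|}\big)^{1/\min(\tau,\,\tau+\Delta\tau)}>0. \tag{4}$$

**Theorem 2** (Corollary 1 of DMR, for any occupancy)**.** *Under the flow (3), the empty directions of $z^\circ$ are*

***(i)*** *unstable for every $n$ and $\epsilon$, if $\tau=0$ and $\Delta\tau>0$;*

***(ii)*** *stable for $n\ge2$ and $\epsilon\le\epsilon_0$, if $\tau>0$ and $\Delta\tau>0$;*

***(iii)*** *unstable for $n\ge2$ and $\epsilon\le\epsilon_0$, if $\Delta\tau<0$ and $\tau+\Delta\tau>0$.*

*If the $n$ occupied eigenvalues of $F^\circ$ share one value $\lambda_{\rm occ}$, then $\dot\nu_j/\nu_j\to2[h(\lambda_\varnothing)-h(\lambda_{\rm occ})]$ as $\eta\to0$, for every $j>n$ with $\nu_j>0$.*

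Corollary 1 of DMR is the case $\nu_1^\circ=\dots=\nu_n^\circ=1/n$. The idea is that the velocity of each eigencoordinate is a scalar multiple of that coordinate. Near $z^\circ$, and for $j>n$, the scalar has the same sign for all samples. Appendix C gives the proof.

## 4 COMPARISON OF THE PROOFS

Table 1: What each step relies on. Proposition and definition numbers refer to DMR.

| Step | DMR | This paper |
|---|---|---|
| Bound (2) | convexity of log-sum-exp and multivariate Jensen | $e^u\ge1+u$ |
| Equality in (2) | strict convexity transverse to $\mathbf 1$, the equality case of Jensen, and the span of the support | the same inequality, and zero variance |
| Optimal prototypes | Cauchy–Schwarz | the same |
| Growth of an empty direction | directional scores (Definition 10), occupancy weights, and Propositions 8, 22, 23, 26 and 28(ii) | one coordinate of (3), and continuity |
| Sign of the growth | monotonicity and two limits in $\epsilon$ | monotonicity, one explicit bound and a symmetry |

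**The first proof has fewer prerequisites.** The proof in DMR is already brief, but it assumes the convexity of log-sum-exp and the description of its flat directions. Ours has similar length and assumes neither. It takes no derivative in several variables.

**The second proof is shorter and gives more.** It needs no intermediate proposition, and its threshold covers the values used in the experiments of DMR. Take $d=2048$ and equal occupancy. Then (4) gives $n^{-1}(1-n^{-1/2})^2$ at the exponents $(1/2,1)$ and $n^{-1}(1-n^{-1})$ at $(1,2)$. Both exceed $4\times10^{-4}$ for all $2\le n<d$. Part (ii) therefore applies to the unweighted loss at the experimental value $\epsilon=10^{-4}$.

## 5 CONCLUSION

Both results follow from comparisons that hold sample by sample. On the softmax family, equality in the bound forces the addressing weights to be constant, and this determines the optimal prototypes. On the spectral family, the sign of one multiplier decides whether all samples move into a nearly empty direction or out of it.

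## REPRODUCIBILITY STATEMENT

The paper has no experiments. Appendix A lists the standard facts used, and Appendices B and C contain the complete proofs.

## AI USE STATEMENT

An AI system wrote this paper, including its proofs. The proofs have not been checked by a proof assistant.

## A NOTATION AND ASSUMPTIONS

Vector norms are Euclidean and matrix norms are operator norms. Statements about all samples hold almost surely. Every random variable below is bounded, so all expectations exist.

Appendix B uses the Cauchy–Schwarz inequality and $e^u\ge1+u$, which is strict for $u\ne0$.

Appendix C uses two continuity facts about symmetric matrices. The ordered eigenvalues are continuous in the matrix. For $h$ continuous on $[0,1]$, the map $F\mapsto h(F)$ is continuous on $0\preceq F\preceq I$, as one sees by approximating $h$ uniformly with polynomials.

## B THE OPTIMUM ON THE SOFTMAX FAMILY

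*Proof of Theorem 1.* Put $L:=\mathbb E\Phi_K(z)$ and $u_l:=\log p_l-\mathbb E\log p_l$. Then $\mathbb Eu_l=0$, so $e^u\ge1+u$ gives $\mathbb Ee^{u_l}\ge1$, with equality exactly when $u_l=0$ almost surely. By (1), $\mathbb E\log p_l=(k_l^\top\bar z-L)/T$. Hence

$$1=\sum_l\mathbb Ep_l=\sum_l e^{(k_l^\top\bar z-L)/T}\,\mathbb Ee^{u_l}\ \ge\ \sum_l e^{(k_l^\top\bar z-L)/T}=e^{(\Phi_K(\bar z)-L)/T}. \tag{5}$$

This proves (2), with equality exactly when every $p_l$ is almost surely constant. The weights sum to one, so they are constant exactly when all ratios $p_l/p_{l'}=e^{(k_l-k_{l'})^\top z/T}$ are constant. Since $\operatorname{Var}(w^\top z)=w^\top Cw$ and $C\succeq0$, this means $k_l-k_{l'}\in\ker C$ for all $l,l'$. Part (i) follows.

For unit prototypes, $k_l^\top\bar z\ge-\|\bar z\|$ gives

$$L\ \ge\ \Phi_K(\bar z)\ \ge\ T\log N-\|\bar z\|.$$

Equal prototypes make the first inequality tight, by (i). If $\bar z\ne0$, the second is tight exactly when every $k_l=-\bar z/\|\bar z\|$, which proves (ii). If $\bar z=0$, the second is always tight, which proves (iii). □

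## C STABILITY ON THE SPECTRAL FAMILY

*Proof of Theorem 2.* Take an $\eta$-perturbation and $j>n$. Since $He_j=h(\lambda_j)e_j$, the $j$th coordinate of (3) is

$$e_j^\top\dot z=a_j\,e_j^\top z,\qquad a_j:=h(\lambda_j)-z^\top Hz. \tag{6}$$

Thus $\dot\nu_j=2\,\mathbb E[a_j(e_j^\top z)^2]$, while $\nu_j=\mathbb E[(e_j^\top z)^2]$. Any bound on $a_j$ that holds for all samples is therefore a bound on $\dot\nu_j/(2\nu_j)$. If $\nu_j=0$, then $\dot\nu_j=0$ and there is nothing to check.

Let $\eta\to0$. Since $\|\Sigma-\Sigma^\circ\|\le2\eta$, continuity gives $\lambda_j\to\lambda_\varnothing$ and $H\to H^\circ$. So $a_j$ tends to $h(\lambda_\varnothing)-z^{\circ\top}H^\circ z^\circ$, uniformly over samples and perturbations. The unit vector $z^\circ$ lies in the span of $e_1^\circ,\dots,e_n^\circ$, so this limit is a convex combination of the numbers

$$\gamma_k:=h(\lambda_\varnothing)-h(\lambda_k^\circ),\qquad k\le n.$$

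When the $\gamma_k$ are equal, this gives the stated limiting rate. In general, the empty directions are unstable if all $\gamma_k$ are positive and stable if all are negative.

(i) Here $h(\lambda)=1-\lambda^{\Delta\tau}$ is strictly decreasing and $\lambda_\varnothing<\lambda_k^\circ$. Every $\gamma_k$ is positive.

(ii) Here $h(\lambda)=\lambda^\tau(1-\lambda^{\Delta\tau})$ is positive on $(0,1)$. We have $\lambda_k^\circ\le\nu_1^\circ$ because $d\nu_1^\circ\ge1$, and $\nu_1^\circ<1$ because $n\ge2$. Also $\lambda_\varnothing/\lambda_k^\circ=\epsilon/(\nu_k^\circ+\epsilon)<\epsilon/\nu_n^\circ$. For $\epsilon\le\epsilon_0$ it follows that

$$\frac{h(\lambda_\varnothing)}{h(\lambda_k^\circ)}<\frac{(\epsilon/\nu_n^\circ)^{\tau}}{1-(\nu_1^\circ)^{\Delta\tau}}\le1.$$

Every $\gamma_k$ is negative.

(iii) Exchanging the two exponents leads to case (ii), keeps $\epsilon_0$ and replaces $h$ by $-h$. Every $\gamma_k$ is therefore positive. □

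**Every empty direction is covered.** Suppose the samples are moved into one chosen empty unit direction $e$, and the rank rises. Then $e_{n+1}$ lies in the span of $e$ and the occupied directions. Since $e_{n+1}^\top\Sigma^\circ e_{n+1}\le\nu_{n+1}+2\eta\to0$, it tends to $e$ up to sign. Theorem 2 gives the growth along this vector.

**Why the basis follows the perturbation.** A small rigid rotation of an equally occupied configuration can put variance along a formerly empty vector. The rotated configuration is still stationary under (3). The eigenbasis of the perturbed configuration separates such a rotation from a rise in rank.

## D LIMITATIONS

**Scope of the model.** As in DMR, Theorem 1 fixes the law of the representations, and Theorem 2 treats them as free points with coinciding views. Neither describes the joint training of an encoder and a memory.

**Local stability.** Definition 1, like the notion in DMR, concerns rates near a given configuration. It makes no claim about a trajectory that has left that neighborhood. The threshold (4) is sufficient, and we do not claim that it is sharp.
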